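\documentclass[reprint,nofootinbib,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{main_res}{Main result}
\newcommand{\STAB}{\operatorname{STAB}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Graph-coloring limits on Hamiltonian learning with $Z$ kicks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zeno-based Hamiltonian learning freezes some qubits with $Z$ rotations and studies the patches that remain, so each coefficient is probed in only a fraction of the experiments. We determine how much of this loss is unavoidable. We consider qubits with known $Z$ and $ZZ$ terms on a graph $G$, controlled during the evolution only by single-qubit $Z$ rotations. We count the experiments of duration at most $T$ needed in the worst case, in the limit of high precision and then large $T$. For unknown transverse fields, the best non-adaptive protocol needs exactly $\chi_f(G)$ times as many experiments as for one isolated qubit, where $\chi_f$ is the fractional chromatic number. The lower bound allows entangled inputs, ancillas, arbitrarily many kicks and joint measurements, and Zeno freezing attains it with product states. Choosing each experiment from earlier outcomes gains at most a factor $30(1+\ln\chi_f(G))$. For unknown $XX$ couplings, the non-adaptive cost is within a factor of four of the fractional strong chromatic index, and is therefore quadratic in the degree on the worst graphs. On a chain of at least four qubits it is exactly two, whereas two-qubit patches give three.
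\end{abstract}

\maketitle

\section{Introduction}

Calibrating a quantum processor means estimating many Hamiltonian coefficients, and the cost depends on how many of them one experiment can probe. Long evolutions make an experiment more sensitive, but they also give neighboring qubits time to disturb each other. A common remedy is to cut the system into patches that evolve separately, and to alternate between several such cuts \cite{HTFS}.

Franceschetto, Pagliaro, Pereira, Zambrano and Ac\'in \cite{Zeno} perform the cutting with the quantum Zeno effect. Their only control during the evolution is a train of $Z$ kicks, chosen because $Z$ rotations can be implemented virtually \cite{McKay}. They use three configurations of frozen qubits on a chain, propose twelve for a square lattice, and suggest graph coloring for other layouts. Colorings also appear in more recent learning and spectroscopy protocols \cite{SLMT,GraphSpec,Weak}. In a coloring schedule a coefficient is probed only when its color is active. It is natural to suspect that better kick sequences, larger patches or entangled probes could avoid this waste.

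Known lower bounds do not decide the question. Some allow arbitrary control and constrain the dependence on precision, dimension or sparsity \cite{HTFS,KuraUeda,ShinTong}. Others limit the number or the strength of the control operations \cite{DOS,Static}. Here the kicks are unlimited in number and only their axis is fixed. To our knowledge, no earlier bound shows that a coloring overhead is necessary in this setting.

We prove that it is necessary at long evolution times, on every graph. For transverse fields in the presence of known $ZZ$ interactions, the optimal non-adaptive overhead equals the fractional chromatic number, and adaptivity can reduce it by at most a logarithmic factor. For $XX$ couplings, the interaction learned in the experiment of Ref.~\cite{Zeno}, we find the non-adaptive overhead up to a factor of four on every graph and exactly on chains.

The mechanism is a blockade, as in Rydberg ensembles \cite{Lukin}. Flipping one qubit shifts the transition frequencies of its neighbors, and a $Z$ kick cannot respond to this shift. We turn this into a constraint on time-averaged operators, using a weighted form of the Caro--Wei construction of independent sets \cite{AlonSpencer}. A bandwidth argument, in the spirit of Refs.~\cite{Gorecki1,Gorecki2}, converts the constraint into a bound on Fisher information. The adaptive bound extends an idea of Ref.~\cite{DOS}: a signal that is a time derivative does not accumulate.

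The closest earlier use of these graph parameters is in estimating Pauli expectation values of a state \cite{CGY,King,XSW,Xu}. There the graph records anticommutation, and coloring is not optimal on every graph. In our problem all the unknown terms commute, and the conflicts come from the dynamics.

Section~\ref{sec:prelim} defines the problem and collects our tools. Section~\ref{sec:protocol} gives the protocol, and Section~\ref{sec:bounds} states the upper and lower bounds. Section~\ref{sec:examples} evaluates them on common layouts, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ be a graph on the qubits $V=\{1,\dots,N\}$. We consider
\begin{align}
H_\theta&=D+\sum_{a\in A}\theta_aX_a,\qquad X_a=\prod_{j\in a}X_j,\\
D&=\sum_{j\in V}B_jZ_j+\sum_{jk\in E}K_{jk}Z_jZ_k,
\end{align}
with all coefficients in $[-1,1]$. In the \emph{field model} $A=V$, and in the \emph{coupling model} $A=E$. The task is to estimate the $M=|A|\ge1$ coefficients $\theta_a$. The diagonal part $D$ is known to the learner. Our lower bounds therefore also hold when $D$ is unknown, and for general two-local Hamiltonians on $G$.

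A \emph{copy} is one experiment. It starts from any state of the qubits and an ancilla, and evolves under $H_\theta$ for a time $t\le T$. The evolution may be interrupted at arbitrary times by any finite number of kicks $\bigotimes_je^{-i\varphi_jZ_j}$, each with its own angles. Different copies are prepared without entanglement between them.

In a \emph{non-adaptive} protocol, the inputs, durations and kicks of all $n$ copies are chosen in advance, possibly at random. The outputs may be measured jointly. In an \emph{adaptive} protocol, each output is measured in an arbitrary way, and the next copy may depend on all earlier outcomes.

For one isolated qubit the optimal mean squared error is asymptotically $1/(4nT^2)$. We therefore define the \emph{overhead}
\begin{align}
\kappa&=\limsup_{T\to\infty}\,\limsup_{n\to\infty}\;4nT^2\,\mathcal R(n,T),\\
\mathcal R(n,T)&=\sup_D\,\inf_{\rm protocols}\,\sup_\theta\,\max_a\;\Ex_\theta(\hat\theta_a-\theta_a)^2,
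\end{align}
where the infimum is over non-adaptive protocols. The same quantity for adaptive protocols is $\kappa_{\rm ad}$. Reaching root-mean-square error $\epsilon$ on every coefficient thus takes about $\kappa/(4T^2\epsilon^2)$ copies.

\subsection{Fractional colorings}

For a graph $\Gamma$, let $\STAB(\Gamma)$ be the convex hull of the indicator vectors of its independent sets. Equivalently, it consists of the vectors $x_a=\Pr[a\in I]$, where $I$ is a random independent set. It contains $0$ and is closed under lowering coordinates towards $0$. The fractional chromatic number is given by
\begin{equation}\label{eq:chi}
\frac1{\chi_f(\Gamma)}=\max_{x\in\STAB(\Gamma)}\min_ax_a .
\end{equation}
Let $G^\star$ be the graph on $E$ in which two edges are adjacent if they share a vertex or are joined by an edge of $G$. Its independent sets are the induced matchings of $G$, and $\chi_f(G^\star)$ is the fractional strong chromatic index.

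\subsection{Statistical and Fourier tools}

We use the following standard results, writing $\partial_a=\partial/\partial\theta_a$.

\emph{Fisher information} \cite{BC}. For any measurement of a product of pure states $\bigotimes_c\psi_c(\theta)$, the Fisher information about $\theta_a$ satisfies
\begin{equation}\label{eq:BC}
F_a(\theta)\le4\sum_c\|\partial_a\psi_c(\theta)\|^2 .
\end{equation}

\emph{The van Trees inequality} \cite{GL}. The cosine prior of half-width $w$ has density $w^{-1}\cos^2(\pi y/2w)$ at displacement $y\in[-w,w]$ from its center. If the $\theta_a$ are independent with cosine priors of half-widths $w_a$, every estimator obeys
\begin{equation}\label{eq:vT}
\Ex(\hat\theta_a-\theta_a)^2\ge\frac1{\Ex F_a(\theta)+\pi^2/w_a^2},
\end{equation}
where the expectations include the prior.

\emph{The large sieve} (the dual form of the mean value theorem of Ref.~\cite{MV}). If $|y(\tau)|\le1$ on an interval of length $L$, and the real numbers $\omega_r$ are pairwise at least $s$ apart, then
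\begin{equation}\label{eq:sieve}
\sum_r\Bigl|\frac1L\int y(\tau)e^{i\omega_r\tau}d\tau\Bigr|^2\le\beta:=1+\frac{2\pi}{sL}.
\end{equation}

\emph{The Paley--Wiener--Schwartz theorem} \cite{Hormander}. Let $\mathcal K\subset\mathbb R^M$ be compact, convex and symmetric, and put $h_{\mathcal K}(\xi)=\max_{k\in\mathcal K}k\cdot\xi$. If an entire function satisfies $|f(\theta+i\xi)|\le Ce^{h_{\mathcal K}(\xi)}$, then the Fourier transform of its restriction to $\mathbb R^M$ is supported in $\mathcal K$.

\section{Protocol overview}\label{sec:protocol}

Our protocol follows Ref.~\cite{Zeno} in choosing configurations, running the Zeno dynamics and measuring the patches. In addition, we use the kicks to cancel the known diagonal terms, and we replace process tomography by phase estimation.

A configuration is specified by its set $I\subseteq A$ of active terms. In the field model, $I$ is \emph{admissible} if it is an independent set of $G$. In the coupling model, it is admissible if it is the edge set of an induced subgraph whose components are paths with one or two edges. In particular, induced matchings are admissible. All qubits not touched by $I$ are frozen.

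Start from $|0\cdots0\rangle$ and let $U_{\rm kick}=\prod_{j\ \rm frozen}\exp(-i2^{-j}Z_j)$. Its eigenspaces are labeled by the basis states of the frozen qubits. Let $C$ be a linear combination of the $Z_j$. The Zeno limit for unitary kicks \cite{Burgarth} gives
\begin{equation}\label{eq:zeno}
U_{\rm kick}^{-r}\bigl(U_{\rm kick}e^{iCt/r}e^{-iH_\theta t/r}\bigr)^r=e^{-iH_{\rm Z}t}+O(1/r),
\end{equation}
uniformly in $\theta$, where $H_{\rm Z}=D-C+\sum_{a\in I}\theta_aX_a$.

Under $H_{\rm Z}$, every frozen qubit keeps $Z=1$. A two-qubit patch keeps $Z_1Z_2=1$. A three-qubit patch keeps $Z_1Z_2Z_3=1$, and on that subspace
\begin{equation}
K_{12}Z_1Z_2+K_{23}Z_2Z_3=K_{12}Z_3+K_{23}Z_1 .
\end{equation}
Thus $D$ acts as a constant plus single-qubit fields. We choose $C$ to equal these fields. Up to a phase, the limiting output is
\begin{equation}\label{eq:out}
\exp\Bigl(-it\sum_{a\in I}\theta_aX_a\Bigr)|0\cdots0\rangle .
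\end{equation}

Assign to each $a\in I$ a readout qubit in $a$ that belongs to no other active term. In the coupling model each patch has one remaining qubit. Measure it in the $X$ basis and call the result $\nu=\pm1$. In the field model put $\nu=1$. Measure $Z\cos\alpha-Y\sin\alpha$ on the readout qubit. By Eq.~\eqref{eq:out}, its outcome $o=\pm1$ satisfies
\begin{equation}\label{eq:signal}
\Ex[o\,|\,\nu]=\cos(2t\theta_a-\nu\alpha).
\end{equation}
A vanishing fraction of the copies uses a short time to locate $\theta_a$ roughly. The rest use $t=T$ and a fixed grid of angles $\alpha$.

\section{Performance guarantees}\label{sec:bounds}

We first record what this protocol achieves.

\begin{theorem}\label{thm:upper}
In either model, let $x$ be a convex combination of indicator vectors of admissible sets, with all $x_a>0$. Fix $T\ge1$ and $\gamma>0$. There are non-adaptive protocols, using product inputs, $Z$ kicks and single-qubit measurements, such that
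\[
\Ex_\theta(\hat\theta_a-\theta_a)^2\le\frac{1+\gamma}{4nT^2x_a}
\]
for all sufficiently large $n$, uniformly in $a$, $\theta$ and the known $D$.
\end{theorem}

For the converse, consider an arbitrary copy. Let $\varphi_j(\tau)$ be the total kick angle applied to qubit $j$ up to time $\tau$, and define
\begin{equation}
W(\tau)=e^{-i\tau D-i\sum_j\varphi_j(\tau)Z_j},\quad X_a(\tau)=W^\dagger X_aW .
\end{equation}
Set $X_a(\tau)=0$ once the evolution has ended. Up to a unitary independent of $\theta$, the output is $U_\theta\psi$, where $U_\theta$ is generated on $[0,T]$ by $\sum_a\theta_aX_a(\tau)$. We may take $\psi$ to be pure by enlarging the ancilla.

For a time window of length $L$, let $\bar X_a$ be the average of $X_a(\tau)$ over that window. The next lemma says that the squared expectation values of these operators are limited by independent sets, even when no qubit is frozen.

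\begin{lemma}[Blockade]\label{lem:block}
Take one of the following cases.
\begin{enumerate}
\item[(a)] Field model: $\Gamma=G$, $\lambda=1$, $s=2/N$.
\item[(b)] Coupling model on a chain with consecutively numbered edges: $\Gamma$ joins $e$ to $e\pm2$, $\lambda=1$, $s=1$.
\item[(c)] Coupling model: $\Gamma=G^\star$, $\lambda=4$, $s=2^{-M}$.
\item[(d)] Coupling model on a complete graph: $\Gamma=G^\star$, $\lambda=3$, $s=(2M+1)^{-8}$.
\end{enumerate}
There is a $D$ such that, for every kick sequence, every window and every state $\psi$,
\[
\bigl(\langle\psi|\bar X_a|\psi\rangle^2\bigr)_{a\in A}\in\lambda\Bigl(1+\frac{2\pi}{sL}\Bigr)\STAB(\Gamma).
\]
\end{lemma}

This lemma does not bound the Fisher information at every $\theta$. In the field model at $\theta=0$, for example, all qubits can be tuned to resonance in the state $|0\cdots0\rangle$, and each then has the maximal quantum Fisher information $4T^2$. However, a fixed experiment can do this well only on a small part of the parameter space.

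\begin{theorem}\label{thm:lower}
Take a case of Lemma~\ref{lem:block} and its $D$. Let $0<\delta<1$ and
\[
T\ge\frac{500M^3}{s\,\delta^6}.
\]
There is a prior on $[-1,1]^M$ with the following property. For every $n\ge1$ and every non-adaptive protocol, there is an $x\in\STAB(\Gamma)$ such that, for all $a$,
\[
\Ex(\hat\theta_a-\theta_a)^2\ge\frac1{4nT^2\bigl(\sqrt{\lambda x_a}+7\delta\bigr)^2}.
\]
\end{theorem}

An adaptive learner can first locate $\theta$ and then tune the kicks to it, so averaging over $\theta$ no longer suffices. In the field model we construct a region of parameters on which no such tuning helps much.

\begin{theorem}\label{thm:adaptive}
Consider the field model on any graph $G$, and put $\chi=\chi_f(G)$. There are a $D$, a prior on $[-1,1]^N$ and a time $T_0(G)$ with the following property. For every $T\ge T_0(G)$, every $n\ge1$ and every adaptive protocol, there is an $x\in\STAB(G)$ such that, for all $j$,
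\[
\Ex(\hat\theta_j-\theta_j)^2\ge\frac1{30(1+\ln\chi)}\cdot\frac1{4nT^2x_j}.
\]
\end{theorem}

These statements are proved in Appendices~\ref{app:upper}--\ref{app:adaptive}. By Eq.~\eqref{eq:chi}, every $x\in\STAB(\Gamma)$ has a coordinate at most $1/\chi_f(\Gamma)$, and the constant vector with this value lies in $\STAB(\Gamma)$. Also, the independent sets in case (b) are exactly the admissible sets of the chain. Letting $\gamma,\delta\to0$ gives the following.

\begin{main_res}
On every graph $G$, the field model satisfies
\[
\kappa=\chi_f(G),\qquad\frac{\chi_f(G)}{30(1+\ln\chi_f(G))}\le\kappa_{\rm ad}\le\chi_f(G).
\]
On every graph with at least one edge, the coupling model satisfies
\[
\tfrac14\chi_f(G^\star)\le\kappa\le\chi_f(G^\star).
\]
On a chain of at least four qubits, the coupling model has $\kappa=2$.
\end{main_res}

Theorem~\ref{thm:lower} uses one prior for all coefficients, so it also controls the Euclidean error considered in Ref.~\cite{Zeno}. In cases (a) and (b), the optimal non-adaptive worst-case value of $4nT^2\,\Ex\|\hat\theta-\theta\|_2^2$, in the same limit, is
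\begin{equation}
\min_{x\in\STAB(\Gamma)}\sum_a\frac1{x_a}.
\end{equation}

\section{Results for specific geometries}\label{sec:examples}

The lower bounds can be applied to any subgraph of $G$. One sets the other coefficients to zero and regards the unused qubits as ancillas. The required time $T$ then depends only on the subgraph. In particular, it is independent of $N$ in the lattice examples below.

\emph{Fields.} The overhead is $2$ on chains, square lattices and heavy-hexagonal lattices. It is $3$ on triangular lattices, $5/2$ on a ring of five qubits, and $N$ on the complete graph. If $X$ rotations were allowed as kicks, a Zeno projection onto the $X$ basis would remove $D$ and keep every field. The overhead would then be $1$ on every graph. The factor $\chi_f(G)$ is thus exactly the cost of using only $Z$ kicks.

\emph{Couplings on a chain.} The three configurations of Ref.~\cite{Zeno} give $x_a=1/3$. The optimum $x_a=1/2$ is reached by freezing either the qubits $j\equiv0$ or the qubits $j\equiv2\pmod4$. A subchain of four qubits already shows that no non-adaptive protocol has a smaller overhead.

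\emph{Couplings on a square lattice.} For $c\in\{0,2,4\}$, leave the site $(p,q)$ unfrozen when $p+3q-c$ is congruent to $0$, $1$ or $2$ modulo $6$. These three admissible configurations cover all horizontal edges, and their transposes cover the vertical ones. Hence $\kappa\le6$. This schedule is specific to the coupling model, while the twelve configurations of Ref.~\cite{Zeno} are meant for general two-body terms.

\emph{Couplings at high degree.} If $G$ has maximum degree $\Delta$, greedy coloring of $G^\star$ gives $\kappa\le2\Delta^2$. On the complete bipartite graph $K_{\Delta,\Delta}$ we have $\kappa\ge\Delta^2/4$. On the complete graph, case (d) gives $M/3\le\kappa\le M$. There, learning the couplings one at a time is optimal among non-adaptive protocols up to a factor of three.

\section{Discussion and Conclusion}\label{sec:discussion}

For transverse fields and long evolutions, Zeno freezing with a fractional coloring is an asymptotically optimal non-adaptive use of $Z$ kicks. A different scheme may need fewer distinct settings, but it cannot lower the leading number of copies. For $XX$ couplings, coloring is optimal up to a factor of four.

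Reference~\cite{Zeno} also suggests replacing the kicks by measurements. Our lower bounds cover intermediate single-qubit $Z$ measurements, provided that no feedback is applied within a copy. Such a measurement can be realized by a $Z$ kick controlled by an ancilla that is read out at the end. The evolution is then block diagonal in the ancilla basis. Consequently $\|\partial_aU_\theta\psi\|^2$ is an average over ordinary kick sequences, and the bounds of Appendices~\ref{app:lower} and~\ref{app:adaptive} are preserved by averaging.

The lower bounds concern long evolutions and do not address the short-time regime assumed in the coefficient bound of Ref.~\cite{Zeno}. The time required in Theorem~\ref{thm:lower} is polynomial in the size of the graph in cases (a), (b) and (d), and exponential in case (c). Our $T_0(G)$ in Theorem~\ref{thm:adaptive} is at least exponential. The upper bound assumes a known $D$, and we have not optimized its number of kicks.

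Two questions about adaptivity remain open. We do not know whether the logarithm in Theorem~\ref{thm:adaptive} is needed, or whether adaptivity can reduce the worst-case quadratic dependence on the degree for couplings.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We first use the ideal output \eqref{eq:out}, with a standard one-step estimator. Fix an integer $Q\ge3$. Implicit constants may depend on $G$, $x$, $T$ and $Q$, but not on $\theta$ or $D$.

For each $a$, spend $\lceil n^{3/4}\rceil$ copies on a configuration containing $a$, with $t=1/2$ and $\alpha=\pi/2$. By Eq.~\eqref{eq:signal}, $\nu o$ has mean $\sin\theta_a$. Clip its sample mean to $[-\sin1,\sin1]$, take the arcsine and multiply by $2T$. This gives an estimate $\tilde\phi$ of $\phi=2T\theta_a$ with
\begin{equation}
\Ex(\tilde\phi-\phi)^4=O(n^{-3/2}).
\end{equation}

Divide the remaining $n-o(n)$ copies among the configurations according to their weights in $x$. Use $t=T$, and spread the copies of each configuration evenly over $\alpha=\pi m/Q$, $0\le m<Q$. None of these choices depends on the data.

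When estimating $\theta_a$, discard each angle for which $|\sin(\tilde\phi-\alpha)|$ or $|\sin(\tilde\phi+\alpha)|$ is below $\sin(\pi/2Q)$. At most two angles are discarded. For each retained copy in which $a$ is active, form
\begin{equation}
\tilde\phi-\frac{o-\cos(\tilde\phi-\nu\alpha)}{\sin(\tilde\phi-\nu\alpha)} .
\end{equation}
Conditioned on $\tilde\phi$ and on the signs $\nu$, these variables are independent. By Taylor's theorem they have mean $\phi+O((\tilde\phi-\phi)^2)$ and variance $1+O(|\tilde\phi-\phi|)$. Their average therefore has mean squared error at most
\begin{equation}
\frac{1+o(1)}{(1-2/Q)\,x_an}+O(n^{-3/2}).
\end{equation}
Divide the average by $2T$, clip it to $[-1,1]$, and choose $Q$ so that $(1-2/Q)^{-1}<1+\gamma$.

Finally, take $r=n^3$ in Eq.~\eqref{eq:zeno}. The law of the full data set differs from the ideal one by $O(n^{-2})$ in total variation. The loss is bounded, so the mean squared error changes by $O(n^{-2})$. \hfill$\square$

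\section{Proof of Lemma \ref{lem:block}}\label{app:block}

Label the basis states by $z\in\{\pm1\}^N$, and let $z\oplus a$ be $z$ with the signs in $a$ reversed. We always take $B_j=0$. The frequency of the transition $z\to z\oplus a$ is
\begin{equation}\label{eq:freq}
\omega_a(z)=D(z\oplus a)-D(z)=-2\sum_{j\in a,\ k\notin a}K_{jk}z_jz_k,
\end{equation}
where $K_{jk}=0$ on non-edges. We have
\begin{equation}
X_a(\tau)|z\rangle=y(\tau)e^{i\omega_a(z)\tau}|z\oplus a\rangle,
\end{equation}
with $y(\tau)=\exp(-2i\sum_{j\in a}\varphi_j(\tau)z_j)$ during the evolution and $y=0$ afterwards. The function $y$ depends on $z$ only through its restriction to $a$.

Put $f_a(z)=|\langle z\oplus a|\bar X_a|z\rangle|$. Hermiticity gives $f_a(z\oplus a)=f_a(z)$. If the strings $z^1,z^2,\dots$ agree on $a$ and their frequencies $\omega_a(z^r)$ are pairwise at least $s$ apart, Eq.~\eqref{eq:sieve} gives
\begin{equation}\label{eq:fs}
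\sum_rf_a(z^r)^2\le\beta .
\end{equation}
Let $P$ be the distribution of $z$ in the state $\psi$, and let $g_a=\langle\psi|\bar X_a|\psi\rangle$. With or without an ancilla,
\begin{equation}\label{eq:g}
|g_a|\le\sum_zf_a(z)\sqrt{P(z)P(z\oplus a)} .
\end{equation}

\subsection{A local criterion}

Let $\Gamma[a]$ consist of $a$ and its neighbors in $\Gamma$. We claim that the condition
\begin{equation}\label{eq:local}
\sum_{b\in\Gamma[a]}f_a(z\oplus b)^2\le\lambda\beta\quad\text{for all }a,z
\end{equation}
implies the conclusion of the lemma.

Set $Q_a(z)=\sum_{b\in\Gamma[a]}P(z\oplus b)$. Apply Cauchy--Schwarz to Eq.~\eqref{eq:g}, omitting the terms with $Q_a(z)=0$:
\begin{equation}
g_a^2\le\Bigl(\sum_zf_a(z)^2Q_a(z)\Bigr)\Bigl(\sum_zP(z)\frac{P(z\oplus a)}{Q_a(z)}\Bigr).
\end{equation}
The first factor equals $\sum_zP(z)\sum_{b\in\Gamma[a]}f_a(z\oplus b)^2$, which is at most $\lambda\beta$.

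To interpret the second factor, draw $z$ from $P$. Give each $b\in A$ an independent exponential clock of rate $P(z\oplus b)$, where a clock of rate zero never rings. Let $I$ contain those $a$ whose clock rings, and does so before all its neighbors in $\Gamma$. Then $I$ is independent, and the second factor is exactly $\Pr[a\in I]$. This proves the claim.

\subsection{Cases (a), (b) and (d)}

We verify Eq.~\eqref{eq:local}. In each case we rewrite the term $b=a$ as $f_a(z)^2$.

In case (a), take $K_{jk}=(j+k)/(2N)$. Flipping a neighbor $k$ of $j$ shifts $\omega_j$ by $\pm2(j+k)/N$. For different $k$, the absolute values of these shifts are distinct nonzero multiples of $2/N$. Equation~\eqref{eq:fs} thus applies to $z$ together with all the $z\oplus k$.

In case (b), take $K_e=(1+(e\bmod3))/3$. The edges $e-2$ and $e+2$, when present, are disjoint from $e$. Flipping them shifts $\omega_e$ by amounts of absolute value $4K_{e-1}$ and $4K_{e+1}$. These are distinct elements of $\{4/3,8/3,4\}$, so Eq.~\eqref{eq:fs} applies again.

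In case (d), draw the $K_e$ independently and uniformly from $[0,1]$. A nonempty signed sum of at most eight distinct $K_e$ lies in $(-s/4,s/4)$ with probability at most $s/2$. There are at most $(2M+1)^8=1/s$ such sums, so we can fix $K$ for which none of them does.

For $a=\{j,k\}$, split the strings in Eq.~\eqref{eq:local} into three groups. The first consists of $z$ and the $z\oplus b$ with $b\cap a=\emptyset$. The other two consist of the $z\oplus b$ with $b\cap a=\{j\}$ and with $b\cap a=\{k\}$. Two strings in one group agree on $a$ and differ on between one and four other qubits. By Eq.~\eqref{eq:freq}, their frequencies differ by four times one of the signed sums above. Each group therefore contributes at most $\beta$.

\subsection{Case (c)}

Give the edges the distinct weights $2^{-1},\dots,2^{-M}$. Let $\mathcal N(a)$ be the set of qubits outside $a$ that are adjacent to it. The number $f_a(z)$ depends only on $u=z|_a$ and $c=z|_{\mathcal N(a)}$. For fixed $u$, different $c$ give different sign patterns in Eq.~\eqref{eq:freq}, and hence frequencies at least $s$ apart. There are four values of $u$, so $\sum_{u,c}f_a(u,c)^2\le4\beta$.

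Apply Cauchy--Schwarz to Eq.~\eqref{eq:g}, first over the other qubits and then over $(u,c)$. With $P(u,c)$ the marginal distribution, this gives
\begin{equation}
g_a^2\le4\beta\sum_{u,c}P(u,c)P(-u,c).
\end{equation}
Draw $z$ and $z'$ independently from $P$. Let $I$ contain the edges $a$ such that $z$ and $z'$ differ at both ends of $a$ and agree on $\mathcal N(a)$. The last sum is $\Pr[a\in I]$. If $b$ is adjacent to $a$ in $G^\star$, then $b$ has an endpoint in $\mathcal N(a)$, so $a$ and $b$ cannot both lie in $I$. Thus $I$ is independent in $G^\star$. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Divide $[0,T]$ into $m$ equal windows of length $L$ with $\pi/(s\delta)\le L\le2\pi/(s\delta)$. Then $\sqrt\beta\le1+\delta$. Use independent cosine priors centered at $0$, with half-width
\begin{equation}
w=\frac{2\sqrt M}{\delta^2T},
\end{equation}
which satisfies $1/T\le w\le1$. Let $q(\theta)$ be the square root of the joint density. In this appendix $\|\cdot\|_2$ denotes the $L^2$ norm over $\theta\in\mathbb R^M$.

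We show that every copy has an $x\in\STAB(\Gamma)$ with
\begin{equation}\label{eq:goal}
\|q\,\partial_aU_\theta\psi\|_2\le T\bigl(\sqrt{\lambda x_a}+6\delta\bigr)\quad\text{for all }a.
\end{equation}

\emph{Step 1: averaging over windows.} In each window, replace the propagator by $\exp(-iL\sum_a\theta_a\bar X_a)$, and call the product $\tilde U_\theta$. Put $u=2MwL$. The assumption on $T$ gives
\begin{equation}
4mu^2=\frac{64M^3L}{\delta^4T}\le\frac{128\pi M^3}{s\delta^5T}\le\delta .
\end{equation}
In particular $u\le1$. For complex $\theta$ with all $|\theta_a|\le2w$, the Dyson series of the two window propagators agree through first order. They therefore differ by at most $2(e^u-1-u)\le2u^2$. By Cauchy's estimate, their $\theta_a$-derivatives differ by at most $2u^2/w$ on $[-w,w]^M$.

On that cube each factor is unitary, and its derivative has norm at most $L$. The product rule gives
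\begin{equation}\label{eq:dyson}
\|\partial_aU_\theta-\partial_a\tilde U_\theta\|\le2mu^2\Bigl(\frac1w+T\Bigr)\le\delta T .
\end{equation}

\emph{Step 2: bounding the bandwidth.} Define
\begin{equation}
\mathcal K=\{k\in\mathbb R^M:(k_a^2)_a\in\lambda\beta\STAB(\Gamma)\}.
\end{equation}
This set is compact and symmetric. It is convex because squaring is convex and $\STAB(\Gamma)$ is convex and closed under lowering coordinates. By Lemma~\ref{lem:block}, the largest eigenvalue of $\sum_a\xi_a\bar X_a$ is at most $h_{\mathcal K}(\xi)$ in every window. Also, $\|e^{S}\|$ is at most the exponential of the largest eigenvalue of $(S+S^\dagger)/2$. Hence the entire function $\Psi(\theta)=\tilde U_\theta\psi$ satisfies
\begin{equation}
\|\Psi(\theta+i\xi)\|\le e^{Th_{\mathcal K}(\xi)} .
\end{equation}
For every real $\theta$ we have $\|\Psi\|=1$ and $\|\partial_a\Psi\|\le T$.

Obtain $q_0$ from $q$ by restricting its Fourier transform to the cube $\mathcal C=[-\delta T,\delta T]^M$. Since $\|\partial_aq\|_2=\pi/(2w)$, Plancherel's theorem gives
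\begin{equation}
\|q-q_0\|_2^2\le\sum_a\frac{\|\partial_aq\|_2^2}{\delta^2T^2}=\frac{\pi^2\delta^2}{16}\le\delta^2 .
\end{equation}
It also gives $\|q_0\|_2\le1$ and $\|\partial_aq_0\|_2\le\delta T$.

The function $q_0$ is entire and bounded by a constant times $e^{h_{\mathcal C}(\xi)}$. Apply the Paley--Wiener--Schwartz theorem to each component of $q_0\Psi$. The Fourier transform of $q_0\Psi$ is supported in $T\mathcal K+\mathcal C$, and its squared norm defines a measure $\mu$ of total mass at most $1$.

\emph{Step 3: extracting the coloring.} If $k\in T\mathcal K+\mathcal C$, the vector with entries $(|k_a|-\delta T)_+/T$ lies in $\mathcal K$. Therefore
\begin{equation}
x_a=\frac1{\lambda\beta T^2}\int(|k_a|-\delta T)_+^2\,d\mu(k)
\end{equation}
defines a point of $\STAB(\Gamma)$. By Plancherel's theorem and the triangle inequality,
\begin{equation}
\|\partial_a(q_0\Psi)\|_2=\Bigl(\int k_a^2\,d\mu\Bigr)^{1/2}\le T\sqrt{\lambda\beta x_a}+\delta T .
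\end{equation}
Now write
\begin{equation}
q\,\partial_a\Psi=\partial_a(q_0\Psi)-(\partial_aq_0)\Psi+(q-q_0)\partial_a\Psi .
\end{equation}
Each of the last two terms has norm at most $\delta T$. Adding the error \eqref{eq:dyson} and using $\sqrt{\lambda\beta x_a}\le\sqrt{\lambda x_a}+2\delta$ proves Eq.~\eqref{eq:goal}.

\emph{Step 4: combining the copies.} Average the vectors $x$ over the copies and over any randomness of the protocol, and call the result $x$ again. It lies in $\STAB(\Gamma)$. The function $x_a\mapsto(\sqrt{\lambda x_a}+6\delta)^2$ is concave, so Eqs.~\eqref{eq:BC} and~\eqref{eq:goal} give
\begin{equation}
\Ex F_a\le4nT^2\bigl(\sqrt{\lambda x_a}+6\delta\bigr)^2 .
\end{equation}
Since $\pi^2/w^2\le4T^2\delta^2$, Eq.~\eqref{eq:vT} proves the theorem. \hfill$\square$

\section{Proof of Theorem \ref{thm:adaptive}}\label{app:adaptive}

We choose fields on widely separated scales, $0<\theta_1\ll\dots\ll\theta_N$. On the time scale of qubit $j$, the earlier qubits then act as fixed classical bits. We show that qubit $j$ collects signal only when its own value is uncertain given these bits, and its earlier neighbors have little uncertainty in total.

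\subsection{Signal requires uncertainty}

\begin{lemma}\label{lem:gauge}
On an interval of length $\ell$ within the evolution, let $V(\tau)$ be the propagator generated by $\theta_jX_j(\tau)+H'(\tau)$, where $\theta_j>0$ and $[H'(\tau),Z_j]=0$. For a unit vector $\phi$, put $m(\tau)=\langle\phi|V^\dagger Z_jV|\phi\rangle$. Then
\[
\Bigl\|\int V^\dagger X_j(\tau)V\phi\,d\tau\Bigr\|\le2\int\sqrt{1-m^2}\,d\tau+\frac1{2\theta_j}.
\]
\end{lemma}

\begin{proof}
Let $\mathsf X,\mathsf Y,\mathsf Z$ be $X_j,Y_j,Z_j$ conjugated by $W(\tau)V(\tau)$, so that $\mathsf X=V^\dagger X_j(\tau)V$. They obey the Pauli relations at each time, and $\dot{\mathsf Z}=2\theta_j\mathsf Y$. Thus $\dot m=2\theta_j\langle\mathsf Y\rangle$, with expectations taken in $\phi$. Differentiating $m(\mathsf Z-m)$ verifies the identity
\begin{equation}
\begin{split}
\mathsf X={}&(\mathsf X+im\mathsf Y)+i\langle\mathsf Y\rangle(\mathsf Z-2m)\\
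&-\frac i{2\theta_j}\frac d{d\tau}\bigl[m(\mathsf Z-m)\bigr].
\end{split}
\end{equation}
The Pauli relations give $\|(\mathsf X+im\mathsf Y)\phi\|^2=1-m^2$, $\langle\mathsf Y\rangle^2\le1-m^2$ and $\|(\mathsf Z-2m)\phi\|=1$. They also give $\|m(\mathsf Z-m)\phi\|=|m|\sqrt{1-m^2}\le1/2$. Apply the identity to $\phi$ and integrate.
\end{proof}

\subsection{Uncertainty and independent sets}

Put $\Lambda=\ln\chi$. Let $\mathcal N^-(j)$ be the set of neighbors $k<j$ of $j$. For a distribution $P$ on $\{\pm1\}^N$, define the following functions of $z_{<j}=(z_1,\dots,z_{j-1})$:
\begin{align}
\sigma_j&=P(z_j=1|z_{<j})\,P(z_j=-1|z_{<j}),\\
S_j&=\sum_{k\in\mathcal N^-(j)}\sigma_k .
\end{align}
Fix a continuous function $\zeta$ with values in $[0,1]$, equal to $1$ on $[0,\Lambda]$ and to $0$ on $[\Lambda+1/2,\infty)$. Set
\begin{equation}
\Phi_j(P)=\Ex_P[\sigma_j\,\zeta(S_j)] .
\end{equation}
Each term of this expectation is $P(z)$ times a bounded function of $P$ that is continuous wherever $P(z)>0$. Hence $\Phi_j$ is continuous on the probability simplex.

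\begin{lemma}\label{lem:entropy}
For every $P$ we have $\Phi(P)\in(1+\Lambda)\STAB(G)$. Moreover, for every $j$ and every assignment $c$ to $\mathcal N^-(j)$,
\[
P\bigl(z|_{\mathcal N^-(j)}=c,\ S_j>\Lambda\bigr)\le1/\chi .
\]
\end{lemma}

\begin{proof}
Fix $z$ with $P(z)>0$ and put $p_j=\sigma_j\zeta(S_j)\le1/4$. If $p_j>0$, then $p_j+\sum_{k\in\mathcal N^-(j)}p_k\le1+\Lambda$. We can therefore choose, in the order $j=1,\dots,N$, a subset of $[0,1+\Lambda]$ of measure $p_j$ that is disjoint from the subsets of the earlier neighbors. The vertices whose subsets contain a uniformly random point form an independent set. So $p\in(1+\Lambda)\STAB(G)$, and averaging over $z$ proves the first claim.

For the second claim, note that $P(z_k=c_k|z_{<k})\le1-\sigma_k\le e^{-\sigma_k}$. Taking conditional expectations from the last coordinate to the first gives
\begin{equation}
\Ex_P\prod_{k\in\mathcal N^-(j)}\mathbf 1[z_k=c_k]\,e^{\sigma_k}\le1 .
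\end{equation}
Markov's inequality bounds the probability by $e^{-\Lambda}=1/\chi$.
\end{proof}

\subsection{Choice of scales}

Take $B_j=0$, and give the edges the distinct weights $2^{-1},\dots,2^{-|E|}$. Let $L=2\pi\,2^{|E|}$. The number $f_j(z)$ of Appendix~\ref{app:block} depends only on the neighbors of $j$. By Eq.~\eqref{eq:fs} with $s=2^{-|E|}$, its squares sum to at most $2$ over all assignments to those neighbors, in every window of length $L$.

Put $\delta=1/(300\sqrt\chi)$. By uniform continuity there is $0<\eta\le\delta$ such that
\begin{equation}\label{eq:cont}
\|P-P'\|_1\le2\eta\ \Rightarrow\ \Bigl|\sqrt{\Phi_j(P)}-\sqrt{\Phi_j(P')}\Bigr|\le\delta
\end{equation}
for all $j$. Set $h_N=\delta/(4NL)$. Given $h_j$, choose a multiple $\ell_j$ of $L$ with $2h_j\ell_j\ge1/\delta$. If $j>1$, then choose $0<h_{j-1}\le h_j$ with $2Nh_{j-1}\ell_j\le\eta$.

The prior is the product of the cosine priors on the intervals $[h_j,2h_j]$. Choose $T_0$ so that, for all $j$,
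\begin{equation}\label{eq:T0}
\ell_j\le\delta T_0,\qquad\frac{4\pi^2}{h_j^2}\le\frac{4T_0^2}{5\chi}.
\end{equation}

\subsection{The bound for one copy}

Fix any $\theta$ in the support of the prior, any copy of duration $t\le T$, and a qubit $j$. Let $U(\tau)$ be the propagator generated by $\sum_k\theta_kX_k(\tau)$, and let $P_\tau$ be the distribution of $z$ in $U(\tau)\psi$. Then
\begin{equation}\label{eq:duh}
\|\partial_jU_\theta\psi\|=\Bigl\|\int_0^tU^\dagger X_j(\tau)U\psi\,d\tau\Bigr\| .
\end{equation}
Split $[0,t]$ into blocks of length $\ell_j$ and a remainder, which contributes at most $\delta T$.

Consider one block, and let $\phi$ be the state at its start. Let $V(\tau)$ be generated from the start of the block by $\sum_{k\ge j}\theta_kX_k(\tau)$. It differs from the true propagator on the block by at most $\ell_j\sum_{k<j}\theta_k\le\eta$. The block therefore contributes at most $\ell_j(\|R\phi\|+2\delta)$ to Eq.~\eqref{eq:duh}, where
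\begin{equation}
R=\frac1{\ell_j}\int V^\dagger X_j(\tau)V\,d\tau .
\end{equation}

Let $P'_\tau$ be the distribution of $z$ in $V(\tau)\phi$, so that $\|P'_\tau-P_\tau\|_1\le2\eta$. Both $V$ and $R$ preserve the prefix $v=z_{<j}$. Its probability $p(v)$ under $P'_\tau$ is thus constant during the block, and so is $S_j(v)$. Call $v$ \emph{good} if $S_j(v)\le\Lambda$, and \emph{bad} otherwise. Write $\phi=\phi_{\rm good}+\phi_{\rm bad}$ accordingly.

\emph{Good prefixes.} Apply Lemma~\ref{lem:gauge} to the normalized component of $\phi$ with prefix $v$. For this component $1-m^2=4\sigma_j(v)$, computed from $P'_\tau$. Different prefixes remain orthogonal, and $\zeta(S_j)=1$ on good ones. Minkowski's inequality and Eq.~\eqref{eq:cont} give
\begin{align}
\|R\phi_{\rm good}\|&\le\frac4{\ell_j}\int\sqrt{\Phi_j(P'_\tau)}\,d\tau+\delta\nonumber\\
&\le\frac4{\ell_j}\int\sqrt{\Phi_j(P_\tau)}\,d\tau+5\delta .
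\end{align}

\emph{Bad prefixes.} Divide the block into windows of length $L$. Within a window, $V$ differs from its initial value $V_0$ by at most $2Nh_NL=\delta/2$. Hence $R$ is within $\delta$ of the average of $V_0^\dagger\bar X_jV_0$ over the windows.

For a fixed window, let $\rho(c)$ be the maximum of $f_j(z)$ over the strings that equal $c$ on $\mathcal N^-(j)$. Our choice of $L$ gives $\sum_c\rho(c)^2\le2$. On the sector with prefix $v$, the norm of $\bar X_j$ is at most $\rho(v|_{\mathcal N^-(j)})$. Grouping the prefixes by this restriction and using Lemma~\ref{lem:entropy},
\begin{equation}
\|\bar X_jV_0\phi_{\rm bad}\|^2\le\sum_{v\ \rm bad}p(v)\,\rho(v|_{\mathcal N^-(j)})^2\le\frac2\chi .
\end{equation}
Therefore $\|R\phi_{\rm bad}\|\le\sqrt{2/\chi}+\delta$.

\emph{Summing the blocks.} By Lemma~\ref{lem:entropy}, the vector
\begin{equation}
x'=\frac1{(1+\Lambda)T}\int_0^t\Phi(P_\tau)\,d\tau
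\end{equation}
lies in $\STAB(G)$. It is the same vector for every $j$. Adding all contributions and applying Cauchy--Schwarz in time gives
\begin{equation}
\frac{\|\partial_jU_\theta\psi\|}T\le4\sqrt{(1+\Lambda)x'_j}+\sqrt{2/\chi}+9\delta .
\end{equation}
The last two terms sum to at most $1.45/\sqrt\chi$. Another application of Cauchy--Schwarz yields
\begin{equation}
\frac{\|\partial_jU_\theta\psi\|^2}{(1+\Lambda)T^2}\le5.45\Bigl(4x'_j+\frac{1.45}\chi\Bigr)\le29.8\,x''_j,
\end{equation}
where $x''_j=(4x'_j+1.45/\chi)/5.45$. The constant vector $1/\chi$ lies in $\STAB(G)$, and so does $x''$.

\subsection{Adaptive protocols}

The last bound holds for every copy at every $\theta$ in the support of the prior. In particular, it holds for a copy chosen from earlier outcomes. The Fisher information of the full record is the sum of the expected conditional Fisher informations of the copies. Average $x''$ over the copies, the earlier outcomes and the prior, and call the result $\bar x\in\STAB(G)$. Equation~\eqref{eq:BC} gives
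\begin{equation}
\Ex F_j\le4nT^2\cdot29.8\,(1+\Lambda)\,\bar x_j .
\end{equation}
By Eq.~\eqref{eq:T0}, the prior term in Eq.~\eqref{eq:vT} is at most $4nT^2\cdot0.2/\chi$. The theorem follows with $x_j=(29.8\,\bar x_j+0.2/\chi)/30$. \hfill$\square$

\end{document}
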